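# Learning with Bandit Feedback in Arbitrary Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Héliou and Mertikopoulos proved that exponential weights with bandit feedback converges to a Nash equilibrium in *generic* potential games. We remove the genericity assumption. Let the step-size be $\gamma_n\propto n^{-\beta}$ and the exploration factor $\varepsilon_n\propto n^{-\lambda}$, with $0<\lambda\le\beta\le1$ and $\sum_n\gamma_n^2/\sqrt{\varepsilon_n}<\infty$. Then, in every finite potential game and from almost every initialization, the players' mixed strategies converge almost surely to a single Nash equilibrium. This allows every exponent $\beta>1/2$, and the threshold $1/2$ is exact. Convergence holds from every initialization if $\beta>2/3$, or if payoffs have a constant sign and $\sum_n\gamma_n^2/\varepsilon_n<\infty$. General results on stochastic gradient methods require $\beta>2/3$. We pass this barrier by charging the second-order effect of the noise to the entropy of the players' scores, which grows only logarithmically.

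## 1 Introduction

Players who repeatedly face an unknown game can do little more than record what their own actions have paid and adjust their behavior accordingly. The standard way to do so is the bandit version of exponential weights, known as EXP3 [2]. Cohen, Héliou and Mertikopoulos [1] showed that, with a vanishing exploration factor, this rule leads to a Nash equilibrium in every generic potential game.

Genericity is essential to their argument, which needs the underlying replicator dynamics to have finitely many rest points. The players can neither check nor enforce this property, and it fails in very ordinary models. For example, three commuters who share two identical roads have a continuum of equilibria: if two of them take different roads, the third may randomize arbitrarily. Along such a continuum, sampling noise and a changing exploration factor could keep the strategies moving forever. We therefore ask:

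> *Does exponential weights with bandit feedback settle on a Nash equilibrium in every potential game?*

**Paper outline and summary of results.** We address two issues:

*a*) Convergence to a single equilibrium, with no assumption on the equilibrium set (Section 3).

*b*) The role of the initialization, and the nature of the limit (Section 4).

The table compares the conditions for almost sure convergence to a Nash equilibrium when $\gamma_n\propto n^{-\beta}$, $\varepsilon_n\propto n^{-\lambda}$ and $0<\lambda\le\beta\le1$.

| Result | Potential game | Initial scores | Schedule |
|---|---|---|---|
| [1, Theorem 4] | generic | all | $\lambda<\min\{\beta/2,\,2\beta-1\}$ |
| Theorem 1 | arbitrary | almost all | $\lambda<4\beta-2$ |
| Theorem 1 | arbitrary | all | $\beta>2/3$ |
| Theorem 4 | payoffs of constant sign | all | $\lambda<2\beta-1$ |
| Proposition 3 | generic | all | no further condition |

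Proposition 2 shows that convergence can fail for every $\beta\le1/2$. Theorem 5 shows that, for $\beta$ near $1/2$ and payoffs of constant sign, the potential is constant on the support of the limit. In games without payoff ties, the limit is then a strict equilibrium.

**Related work.** Kleinberg, Piliouras and Tardos [3] studied multiplicative weights in congestion games and obtained pure limits for generic costs. With bandit feedback, Giannou et al. [4] characterized the locally stable equilibria of regularized learning, and Mertikopoulos, Hsieh and Cevher [5] described its limit sets and attractors. These results do not give convergence to a point inside a continuum of equilibria. Recently, Anagnostides et al. [6] proved such convergence in all finite potential games for a deterministic, continuous-time process with Euclidean regularization.

The usual tool for non-isolated critical points is the Łojasiewicz inequality; see [7]. For stochastic gradient descent on a fixed analytic function with noise of order one, it gives convergence when $\beta>3/4$ (Tadić [8]) and more generally when $\beta>2/3$ (Dereich and Kassing [9]). The latter authors suggest that $2/3$ cannot be lowered in general. Our treatment of $\beta>2/3$ is in the spirit of [9], with additional work for the moving exploration factor. The main novelty is the range $1/2<\beta\le2/3$.

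In that range we use the fact that the mean dynamics preserve volume in score space [10, 11]. We also borrow two classical ideas: entropy production compares a process with its time reversal [12], and under small noise it is measured by Fisher information [13].

## 2 The setup

### 2.1 Game-theoretic preliminaries

A finite game $\Gamma$ has players $i=1,\dots,N$, action sets $\mathcal A_i$ and payoff functions $u_i\colon\prod_j\mathcal A_j\to\mathbb R$. Functions of action profiles are extended multilinearly to mixed profiles $x$. We write $v_{ia}(x)=u_i(a;x_{-i})$, and $e_a$ for the mixed strategy concentrated on $a$.

A profile is a *$\delta$-equilibrium* if no player can gain more than $\delta$ by deviating, and a *Nash equilibrium* if this holds with $\delta=0$. It is *strict* if every deviation is strictly worse. It is a *restricted equilibrium* if each player is indifferent among the actions in her support. The consequence of genericity used in [1] is that there are finitely many restricted equilibria.

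Throughout, $\Gamma$ is a *potential game* [14]: there is a function $f$ such that
$$u_i(a;\alpha_{-i})-u_i(b;\alpha_{-i})=f(a;\alpha_{-i})-f(b;\alpha_{-i})\quad\text{for all } i,a,b,\alpha_{-i}.$$

### 2.2 The exponential weights algorithm

Let $\Lambda_{ia}(y_i)=e^{y_{ia}}/\sum_be^{y_{ib}}$, and let $\mathrm{unif}_i$ be the uniform distribution on $\mathcal A_i$. We study Algorithm 2 of [1] without modification.

---
**Algorithm 1** Exponential weights with bandit feedback

**Require:** step-sizes $\gamma_n$, exploration factors $\varepsilon_n$, initial scores $Y(1)$.

At each stage $n=1,2,\dots$, every player $i$:

1. sets $P_i(n)=\Lambda_i(Y_i(n))$ and $X_i(n)=(1-\varepsilon_n)P_i(n)+\varepsilon_n\,\mathrm{unif}_i$;
2. draws $\alpha_i(n)\sim X_i(n)$ independently of the others and observes $u_i(\alpha(n))$;
3. sets $\hat v_{ia}(n)=\mathbb 1\{\alpha_i(n)=a\}\,u_i(\alpha(n))/X_{ia}(n)$;
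4. updates $Y_i(n+1)=Y_i(n)+\gamma_n\hat v_i(n)$.
---

We write $\tau_n=\sum_{k\le n}\gamma_k$.

## 3 Learning from almost every initialization

### 3.1 The model

Unless stated otherwise, the schedules satisfy
$$\gamma_n=\gamma_1n^{-\beta},\quad \varepsilon_n=\varepsilon_1n^{-\lambda},\qquad \gamma_1>0,\quad 0<\varepsilon_1<1,\quad 0<\beta\le1,\quad 0\le\lambda\le\beta. \tag{H1}$$
The inequality $\lambda\le\beta$ keeps the score increments bounded. Our summability hypothesis is
$$\sum_n\gamma_n^2/\sqrt{\varepsilon_n}<\infty,\qquad\text{that is,}\qquad\lambda<4\beta-2. \tag{H2}$$
It forces $\beta>1/2$, and it follows from (H1) when $\beta>2/3$. By comparison, [1] requires $\gamma_n/\varepsilon_n^2\to0$ and $\sum_n\gamma_n^2/\varepsilon_n<\infty$.

### 3.2 Convergence analysis

**Theorem 1.** *Let $\Gamma$ be any finite potential game, and assume (H1) and (H2). For Lebesgue-almost every $Y(1)$, the following hold with probability 1:*

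1. *$X(n)$ converges to a point $x^*$. This point is a Nash equilibrium if $\lambda>0$, and an $O(\varepsilon_1)$-equilibrium if $\lambda=0$.*
2. *For every player $i$ and action $a$,*
$$\tau_n^{-1}\log P_{ia}(n)\longrightarrow v_{ia}(x^*)-\max_bv_{ib}(x^*). \tag{3.1}$$

*If $\beta>2/3$, the same is true for every $Y(1)$.*

In particular, it is enough for each player to draw her initial scores independently from any density.

*Sketch of the proof.* The complete proof is in Appendix A. We compose the potential with a bounded, slowly varying function, so that its expected growth controls the total drift of the strategies. The obstacle is the second-order term in this growth. Its contribution at stage $n$ can be as large as about $\gamma_n^2\tau_n$, which is summable only for $\beta>2/3$.

By multilinearity, the dangerous part of this term comes from correlations between different players' estimators. We express it through the conditional law of the last action profile given the *updated* scores. If this law were the players' mixed strategy at those scores, the term would be harmless. The Kullback–Leibler divergence between the two laws equals the increase in the entropy of the scores, up to a small error. Since that entropy is $O(\log n)$, the total loss is finite. □

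We end the section with two comments on the step-size. First, the threshold $1/2$ cannot be lowered.

**Proposition 2.** *Assume (H1) with $\beta\le1/2$. There is a potential game with positive payoffs in which $X(n)$ almost surely fails to converge, from every initialization.*

*Proof.* Let all payoffs equal $1$, and let player 1 have two actions $a,b$. Then $Y_{1a}(n)-Y_{1b}(n)$ is a martingale with bounded increments, each of absolute value at least $\gamma_n$. Its conditional variances have infinite sum, so its upper and lower limits are $+\infty$ and $-\infty$ almost surely. □

Second, the threshold is caused by degeneracy alone. It was conjectured in [1] that their summability condition could be relaxed. In generic games it can be dropped, by applying their method to $P(n)$.

**Proposition 3.** *Suppose that $\Gamma$ has finitely many restricted equilibria. Let $\gamma_n\propto n^{-\beta}$ with $\beta\in(0,1]$, and let $\varepsilon_n\to0$ be any sequence in $(0,1)$ with $\sup_n\gamma_n/\varepsilon_n<\infty$. Then $X(n)$ converges almost surely to a Nash equilibrium, from every initialization.*

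*Proof.* The proofs of Lemmas 6 and 11 below apply to these schedules. By Lemma 6(c), $P(n)$ is a Robbins–Monro scheme for the replicator dynamics, with bounded martingale noise and bias $O(\gamma_n+\varepsilon_n)$. Since $\sum_n\gamma_n^{1+q/2}<\infty$ for large $q$, its interpolation is an asymptotic pseudotrajectory [15, Propositions 4.1–4.2, Remark 4.5]. These dynamics have the strict Lyapunov function $f$ and finitely many rest points, so $P(n)$ converges [15, Corollary 6.6]. Lemma 11 identifies the limit. □

## 4 Learning from every initialization

Theorem 1 uses the initialization only to give the scores a density. If the sampling noise is nondegenerate, it can play this role itself. A sufficient condition is:
$$\text{each } u_i \text{ is either strictly positive everywhere or strictly negative everywhere.} \tag{H3}$$
This covers all congestion games with positive costs. A player who knows a bound on her payoffs can also enforce it by adding a constant to her observations.

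**Theorem 4.** *Let $\Gamma$ be a finite potential game satisfying (H3). Assume (H1) and $\lambda<2\beta-1$. Then the conclusions of Theorem 1 hold for every $Y(1)$.*

This includes every power-law schedule allowed in [1, Theorem 4]. The difficulty is that $Y(n)$ now has a discrete law. In Appendix B we smooth this law at a scale slightly larger than one step and bound its Fisher information. The same bound prevents the scores from concentrating near saddle points, however degenerate these are.

**Theorem 5.** *In the setting of Theorem 4, suppose that $N\ge2$, $\lambda>0$ and*
$$(N-1)\max\{\beta-\tfrac12,\lambda\}<1-\beta. \tag{4.1}$$
*Then, almost surely, $f$ is constant on $\prod_i\operatorname{supp}(x_i^*)$. In particular, if every unilateral change of action changes the deviator's payoff, then $x^*$ is a strict Nash equilibrium.*

For each $N$, condition (4.1) holds for all $\lambda<2\beta-1$ once $\beta$ is close enough to $1/2$. In games without ties, (3.1) then gives quasi-exponential decay of the weight $P_{ia}(n)$ of every action outside the limit equilibrium. The corresponding rate in [1] is conditional on the limit being pure.

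## 5 Conclusion and perspectives

Exponential weights with bandit feedback does not need genericity to converge in potential games, and $1/2$ is the exact step-size threshold for convergence to a point. Three questions remain for non-generic games. We do not know whether (H2) can be replaced by $\beta>1/2$ alone. We have not excluded exceptional initializations for $\beta\le2/3$ outside the setting of Theorem 4. Finally, we have treated only power-law schedules.

## A Learning from almost every initialization

The proof of Theorem 1 has five steps:

1. Expand one step of the algorithm (Lemma 6).
2. Build a bounded Lyapunov function (Lemma 7 and Proposition 8).
3. Reduce convergence to a bound on the correlation term (Proposition 9).
4. Obtain that bound from the entropy of the scores (Proposition 10).
5. Identify the limit (Lemma 11).

Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on the stage or the current state. We drop the index $n$ when it is fixed.

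### A.1 One step of the algorithm

Given scores $y$, put $p=\Lambda(y)$, $x=(1-\varepsilon)p+\varepsilon\,\mathrm{unif}$, and
$$F=f(x),\qquad r_{ia}=v_{ia}(x)-\langle p_i,v_i(x)\rangle,\qquad V=\sum_{i,a}p_{ia}r_{ia}^2 .$$
We regard these as functions of $(p,\varepsilon)$ or of $y$, and write $F_n,V_n$ when $\varepsilon=\varepsilon_n$. Let $\mathrm D$ denote differentiation in $p$, and let $\partial_{ia}=\partial/\partial y_{ia}$.

The function $F$ is affine in each $p_i$, and $\mathrm DF[e_a-p_i]=(1-\varepsilon)r_{ia}$. Since $\partial_{ia}p_i=p_{ia}(e_a-p_i)$, we have $|\nabla_yF|\le\sqrt V$. The $y$-derivatives of $F$ of each order are bounded uniformly in $n$.

A profile $\alpha$ is drawn with probability $\pi(y,\alpha)=\prod_ix_{i\alpha_i}$, and $\mathbb E_y$ denotes the corresponding expectation. The new scores are $y^+=T_\alpha(y)=y+\gamma\hat v(y,\alpha)$. Define the bounded quantities
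$$t_i=\frac{\gamma}{x_{i\alpha_i}},\qquad \mu_i=u_i(\alpha)\frac{p_{i\alpha_i}}{x_{i\alpha_i}},\qquad r_i=r_{i\alpha_i},\qquad H_{ij}=\mathrm D^2F[e_{\alpha_i}-p_i,\,e_{\alpha_j}-p_j],$$
and the following functions of $(y,\alpha)$:
$$B=(1-\varepsilon)\sum_i\mu_ir_i,\qquad S=\sum_{i<j}\mu_i\mu_jH_{ij},\qquad A=\sum_i|\mu_ir_i|,\qquad R=\sum_it_i(|\mu_ir_i|+\gamma).$$
Note that $|B|\le A$ and $R\lesssim A+\gamma$. We call $S$ the *correlation term*.

**Lemma 6.** *Under (H1):*

*(a) $F(y^+)-F(y)=\gamma B+\gamma^2S+O(\gamma R)$ and $B(y^+,\alpha)=B+2\gamma S+O(R)$.*

*(b) $\mathbb E_yB=(1-\varepsilon)V$, $\ \mathbb E_yA^2\lesssim V$, and $\mathbb E_yR\le\delta V+C_\delta\gamma^2/\varepsilon$ for every $\delta>0$.*

*(c) $|p^+-p|\lesssim\gamma$ and $\mathbb E_y[p_{ia}^+-p_{ia}]=\gamma p_{ia}r_{ia}+O(\gamma^2)$.*

*Proof.* Only the score of $\alpha_i$ changes in $y_i$, and it changes by $u_it_i$. Hence $p_i^+=p_i+q_i(e_{\alpha_i}-p_i)$, where
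$$q_i=\frac{p_{i\alpha_i}(e^{u_it_i}-1)}{1+p_{i\alpha_i}(e^{u_it_i}-1)}=\gamma\mu_i(1+O(t_i)).$$
As $\mathbb E_yt_i=\gamma|\mathcal A_i|$, this gives (c). Because $F$ is affine in each $p_i$,
$$F(y^+)-F(y)=(1-\varepsilon)\sum_iq_ir_i+\sum_{i<j}q_iq_jH_{ij}+O(\gamma^3),$$
$$(1-\varepsilon)r_i^+=(1-q_i)\Big[(1-\varepsilon)r_i+\sum_{j\ne i}q_jH_{ij}+O(\gamma^2)\Big].$$
Together with $\mu_i^+=\mu_i(1+O(t_i))$ and $\gamma\le t_i$, these give (a).

For (b), we have $\mathbb E_y[\mu_ir_i]=\sum_ap_{ia}v_{ia}r_{ia}=\sum_ap_{ia}r_{ia}^2$. Since $p_{ia}\lesssim x_{ia}$, we also have $\mathbb E_yA^2\lesssim\sum p_{ia}^2r_{ia}^2/x_{ia}\lesssim V$. Finally, Cauchy–Schwarz gives
$$\mathbb E_yR\lesssim\gamma\sum_{i,a}p_{ia}|r_{ia}|/x_{ia}+\gamma^2\lesssim\gamma\sqrt{V/\varepsilon}+\gamma^2,$$
and Young's inequality concludes the proof. □

### A.2 A bounded Lyapunov function

We use Akin's substitution $p_{ia}=\zeta_{ia}^2$ [16]. It makes $F$ a polynomial in $(\zeta,\varepsilon)$, where $\zeta$ ranges over a product of unit spheres $\mathbb S$. The gradient of $F$ on $\mathbb S$ has norm $|\operatorname{grad}F|=2(1-\varepsilon)\sqrt V$.

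We rely on semialgebraic choice and cell decomposition, and on the fact that a semialgebraic function of $\varepsilon$ has a convergent Puiseux expansion near $0^+$ [17]. We also use the preparation theorem, which goes back to Parusiński and Lion–Rolin, in the following form [18].

> *If $\varphi(t,\varepsilon)$ is semialgebraic, its domain splits into finitely many semialgebraic pieces, on each of which $t\ne c(\varepsilon)$ and $\varphi=\bar a(\varepsilon)|t-c(\varepsilon)|^{\nu}U(t,\varepsilon)$. Here $\bar a,c$ are semialgebraic, $\nu\in\mathbb Q$ and $1/2\le U\le2$.*

For $\theta\in(0,1)$ and $h>0$, let $\omega(h)=h^{-1}\min\{h,1/h\}^\theta$. This function is decreasing and integrable, with $\omega(h)\le1/h$ and $|\omega'(h)|\le2\omega(h)/h$ for $h\neq1$.

**Lemma 7.** *There are $\theta_0>0$, finitely many bounded semialgebraic functions $c_j(\varepsilon)$, and rational powers $d_j=\varepsilon^{\nu_j}$ with the following properties for small $\varepsilon>0$. Write $G_j=F-c_j$ and $h_j=G_j/d_j$.*

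*(a) If $\theta\le\theta_0$, then $\sqrt V\sum_j\omega(|h_j|)/d_j\gtrsim1$ wherever all the $G_j$ are nonzero.*

*(b) For every integer $K\geq 1$ there is $\kappa>0$ such that*
$$\varepsilon|\partial_\varepsilon h_j|\lesssim\varepsilon^\kappa\sqrt V/d_j+\min\big\{|h_j|+\varepsilon^K/d_j,\ \varepsilon^\kappa(1+h_j^2)\big\}.$$

*Proof.* (a) Following the talweg argument of [7], let $\varphi(t,\varepsilon)$ be the minimum of $|\operatorname{grad}F|$ on the level set $\{F(\cdot,\varepsilon)=t\}$. Choose a semialgebraic minimizer $\zeta(t,\varepsilon)$. Differentiating $F(\zeta(t,\varepsilon),\varepsilon)=t$ gives $1\le\varphi\,|\partial_t\zeta|$ for all but finitely many $t$. Each coordinate of $\zeta(\cdot,\varepsilon)$ is bounded and has a uniformly bounded number of intervals of monotonicity. Therefore
$$\int\frac{dt}{\varphi(t,\varepsilon)}\lesssim1. \tag{A.1}$$

For small $\varepsilon$, the domain of $\varphi$ consists of finitely many graphs over $\varepsilon$ and the open bands between them, and $\varphi$ has the prepared form on each band. We include each graph among the $c_j$, with $d_j=1$.

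On a band, $\xi=|t-c(\varepsilon)|$ ranges over an interval $(l(\varepsilon),L(\varepsilon))$. After renaming the coefficient and the exponent, $1/\varphi\asymp\bar a(\varepsilon)\xi^{\nu-1}$. The ratio $l/L$ has a limit as $\varepsilon\to0$.

If this limit is positive, (A.1) gives $1/\varphi\lesssim1/(L-l)$. We take for $c_j$ the lower edge of the band, and $d_j\asymp L-l$.

If the limit is zero, then $L$ and $c$ are bounded, because the band is. We take $c_j=c$ and apply (A.1) in three cases.

- If $\nu>0$, then $1/\varphi\lesssim\xi^{-1}(\xi/L)^\nu$. Take $d_j\asymp L$.
- If $\nu<0$, then $l>0$ and $1/\varphi\lesssim\xi^{-1}(l/\xi)^{|\nu|}$. Take $d_j\asymp l$.
- If $\nu=0$, then $l>0$ and $\bar a\lesssim1/\log(L/l)\to0$. By Puiseux expansion, $\bar a\lesssim(l/L)^{\theta_0}\le(\xi/L)^{\theta_0}$ for small $\theta_0$. Take $d_j\asymp L$.

In every case $1/\varphi\lesssim\omega(|t-c_j|/d_j)/d_j$ for small $\theta$, which proves (a).

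(b) Drop $j$. Every semialgebraic curve $\zeta(\varepsilon)$ in $\mathbb S$ satisfies $\varepsilon|\zeta'|\lesssim\varepsilon^\kappa$ for some $\kappa>0$. Likewise, every semialgebraic function $g(\varepsilon)$ satisfies $\varepsilon|g'|\lesssim\varepsilon^\kappa(1+g^2)$ for some $\kappa>0$. Both facts follow from the Puiseux expansion.

First choose $\zeta(\varepsilon)$ to maximize $|\partial_\varepsilon h|/(1+h^2+|\operatorname{grad}h|)$, and put $g(\varepsilon)=h(\zeta(\varepsilon),\varepsilon)$. Along this curve, $\partial_\varepsilon h=g'-\langle\operatorname{grad}h,\zeta'\rangle$. By maximality, on all of $\mathbb S$,
$$\varepsilon|\partial_\varepsilon h|\lesssim\varepsilon^\kappa(1+h^2+|\operatorname{grad}h|).$$

Next choose $\zeta(\varepsilon)$ to maximize
$$\frac{\varepsilon|\partial_\varepsilon G|-(K+1)|G|-\varepsilon^K}{|\operatorname{grad}G|+\varepsilon^K},$$
and put $g(\varepsilon)=G(\zeta(\varepsilon),\varepsilon)$, which is bounded. If its leading exponent is at most $K$, then $\varepsilon|g'|\le(K+1)|g|$ for small $\varepsilon$. Otherwise $\varepsilon|g'|\le\varepsilon^K$. The maximum is thus at most $\varepsilon|\zeta'|$, so on all of $\mathbb S$,
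$$\varepsilon|\partial_\varepsilon G|\lesssim|G|+\varepsilon^K+\varepsilon^\kappa|\operatorname{grad}G|.$$
Since $\varepsilon|\partial_\varepsilon h|\lesssim\varepsilon|\partial_\varepsilon G|/d+|h|$, the two bounds give (b). □

When $\lambda=0$, the parameter $\varepsilon$ is fixed. Part (a) is then the ordinary Łojasiewicz inequality on the compact manifold $\mathbb S$, with $c_j$ the critical values and $d_j=1$, and part (b) is not needed.

From now on $\beta>1/2$, the number $\eta>0$ is sufficiently small, and
$$\sigma_n=n^{\beta-1-\eta},\qquad\text{so that}\qquad\gamma_n\sigma_n\asymp n^{-1-\eta},\qquad\gamma_n/\sigma_n\asymp n^{1-2\beta+\eta}\to0.$$

**Proposition 8.** *There are uniformly bounded functions $\psi_n\colon\mathbb R\to\mathbb R$, with Lipschitz derivatives $w_n>0$, and a summable sequence $b_n$ such that, for large $n$ and at every state,*
$$w_n\lesssim1/\sigma_n,\qquad w_n(t')\le(1+|t-t'|/\sigma_n)^2\,w_n(t), \tag{A.2}$$
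$$\sqrt{V_n}\lesssim w_n(F_n)V_n+\sigma_nn^{\eta/2}, \tag{A.3}$$
$$|\psi_n(F_n)-\psi_{n-1}(F_{n-1})|\lesssim n^{-\eta}\gamma_nw_n(F_n)V_n+b_n. \tag{A.4}$$

*Proof.* If $\lambda>0$, apply Lemma 7(b) with $K\ge1/\lambda$, so that $\varepsilon_n^K\le\sigma_n$. The resulting $\kappa$ does not depend on $\eta$, and we require $\eta<\kappa\lambda$.

Treat $n$ as a real variable. Each ratio $\varsigma_j=\sigma_n/d_j(\varepsilon_n)$ is a constant times a power of $n$. We can therefore fix $\theta\le\theta_0$ with $\min\{\varsigma_j,1/\varsigma_j\}^\theta\gtrsim n^{-\eta/2}$ for all $j$. Define
$$\psi_n(t)=\sum_j\int_0^{(t-c_j)/d_j}\omega(|h|+\varsigma_j)\,dh,\qquad\text{so that}\qquad w_n(t)=\sum_j\frac1{d_j}\,\omega\Big(\frac{|t-c_j|+\sigma_n}{d_j}\Big).$$
Boundedness and (A.2) follow from the properties of $\omega$.

If $|G_j|\ge\sigma$ for all $j$, Lemma 7(a) gives $w(F)\sqrt V\gtrsim1$, and (A.3) follows. Otherwise $w(F)\gtrsim\sigma^{-1}n^{-\eta/2}$, and (A.3) follows from $\sqrt V\le wV+1/w$.

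For (A.4), put $\hat h_j=|h_j|+\varsigma_j$. At a fixed state,
$$\Big|\frac d{dn}\psi_n(F_n)\Big|\le\sum_j\Big[\frac\lambda n\,\omega(\hat h_j)\,\varepsilon|\partial_\varepsilon h_j|+\omega(\varsigma_j)|\varsigma_j'|\Big].$$
The last terms are integrable in $n$, since $\varsigma_j$ is monotone and $\omega$ is integrable. This settles the case $\lambda=0$.

For $\lambda>0$, we have $\omega(h)\min\{h,\varepsilon^\kappa(1+h^2)\}\lesssim\varepsilon^{\kappa\theta/2}$ for all $h>0$. To see this, use the second entry of the minimum when $\varepsilon^{\kappa/2}\le h\le\varepsilon^{-\kappa/2}$, and the first otherwise. By Lemma 7(b), the remaining terms are therefore
$$\lesssim n^{-1-\kappa\lambda}\,w(F)\sqrt V+n^{-1-\kappa\lambda\theta/2}.$$
Over $[n-1,n]$, the quantities $F$, $c_j$ and $\sqrt V$ change by $O(1/n)=o(\sigma_n)$, and $w(F)$ changes by a bounded factor. Finally,
$$n^{-1-\kappa\lambda}w\,(\sqrt V+1/n)\lesssim n^{-\eta}\gamma wV+n^{-1+2\eta-2\kappa\lambda}+n^{-1-\beta+\eta}.$$
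Integrating over $[n-1,n]$ gives (A.4). □

### A.3 Reduction to the correlation term

Define
$$W_n=w_n(F_n(Y(n))),\qquad D_n=\mathbb E[W_nV_n(Y(n))],\qquad J_n=\gamma_n\mathbb E[W_nS(Y(n),\alpha(n))].$$

**Proposition 9.** *Assume (H1) and (H2). Suppose that, for large $n$,*
$$J_n\ge-\tfrac34(1-\varepsilon_n)D_n-CE_n/\sigma_n,\qquad\text{where }E_n\ge0\text{ and }\sum_n\gamma_nE_n/\sigma_n<\infty. \tag{A.5}$$
*Then $\sum_n\gamma_n\mathbb E\sqrt{V_n(Y(n))}<\infty$, and $P(n)$ converges almost surely.*

*Proof.* Let $\Delta F=F_n(Y(n+1))-F_n(Y(n))$. By Lemma 6, $|\Delta F|\lesssim\gamma(A+\gamma)=o(\sigma)$. By (A.2), the corresponding increment of $\psi_n\circ F_n$ is $W_n\Delta F+O(W_n(\Delta F)^2/\sigma)$. By Lemma 6 again, for every $\delta>0$ and large $n$, its expectation is at least
$$\gamma\big[(1-\varepsilon-\delta)D_n+J_n\big]-C_\delta\frac{\gamma^3}{\varepsilon\sigma}.$$
For small $\delta$, (A.5) bounds this below by $c\gamma D_n-C\gamma(E_n+\gamma^2/\varepsilon)/\sigma$. The error is summable, because $\gamma^3/(\varepsilon\sigma)\asymp n^{-1-(4\beta-2-\lambda)+\eta}$.

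Now apply (A.4) with index $n+1$ at the state $Y(n+1)$, and sum over $n$. The terms $n^{-\eta}\gamma_nD_n$ are absorbed. The functions $\psi_n$ are uniformly bounded, so $\sum_n\gamma_nD_n<\infty$. The first claim follows from (A.3).

By Lemma 6(c), the conditional drifts of $P(n)$ are then almost surely absolutely summable. Its martingale part is bounded in $L^2$, since $\sum_n\gamma_n^2<\infty$. Hence $P(n)$ converges. □

### A.4 The entropy of the scores

If $\lambda<\beta$, the derivative of $y_{i\alpha_i}\mapsto y_{i\alpha_i}+\gamma u_i/x_{i\alpha_i}$ is $1+O(\gamma/\varepsilon)=1+o(1)$. Hence there is $n_0$ such that, for $n\ge n_0$, these derivatives lie in $[1/2,3/2]$ and every $T_\alpha$ is a diffeomorphism.

**Proposition 10.** *Assume (H1), (H2) and $\lambda<\beta$. If the algorithm starts at stage $n_0$ from scores uniformly distributed on a unit cube, then (A.5) holds.*

*Proof.* **Step 1: entropy balance.** The scores $Y(n)$ have a bounded density $\rho_n$, supported in a cube of side $O(n)$. Their entropy $\mathrm{Ent}_n=-\int\rho_n\log\rho_n$ is therefore finite and at most $C\log n$.

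Write $Y=Y(n)$ and $Y^+=Y(n+1)$, and let $\tilde\pi(Y^+,\cdot)$ be the conditional law of $\alpha=\alpha(n)$ given $Y^+$. With $\pi$ still evaluated at $\varepsilon_n$, set
$$\mathcal K_n=\mathbb E\,\mathrm{KL}\big(\tilde\pi(Y^+,\cdot)\,\|\,\pi(Y^+,\cdot)\big)\ge0.$$
The change of variables formula gives
$$\rho_{n+1}(y^+)\,\tilde\pi(y^+,\alpha)\det T_\alpha'(y)=\rho_n(y)\,\pi(y,\alpha).$$
Taking logarithms and expectations, we obtain
$$\mathcal K_n=\mathrm{Ent}_{n+1}-\mathrm{Ent}_n-\mathbb E\log\frac{\pi(Y^+,\alpha)\det T'_\alpha(Y)}{\pi(Y,\alpha)}.$$

The last logarithm is a sum over players. Let $g=\log x_{i\alpha_i}$, viewed as a function of $y_{i\alpha_i}$. Its first two derivatives are bounded, and player $i$ contributes
$$g(y_{i\alpha_i}+u_it_i)-g(y_{i\alpha_i})+\log\big(1-u_it_i\,g'(y_{i\alpha_i})\big)=O(t_i^2),$$
because the first-order terms cancel. Since $\mathbb E_yt_i^2\lesssim\gamma^2/\varepsilon$, the numbers $E_n=\mathcal K_n+\gamma_n^2/\varepsilon_n$ satisfy
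$$\sum_{n_0\le n<2m}E_n\lesssim(1+m^{1-2\beta+\lambda})\log m.$$
For $m\le n<2m$ we have $\gamma_n/\sigma_n\asymp m^{1-2\beta+\eta}$. Summing over powers of two and using (H2), we get $\sum_n\gamma_nE_n/\sigma_n<\infty$.

**Step 2: the correlation term.** Put $B^+=B(Y^+,\alpha)$ and $W^+=w_n(F_n(Y^+))$. Since $B$ is bounded, Lemma 6(b) gives a constant $c>0$ such that, at every state $y$,
$$\mathbb E_ye^{-cB}\le1-c(1-\varepsilon)V+Cc^2V\le1.$$
The entropy inequality $\mathbb E_{\tilde\pi}\phi\le\mathrm{KL}(\tilde\pi\|\pi)+\log\mathbb E_\pi e^\phi$, applied at the state $Y^+$, now gives
$$\mathbb E[B^+\mid Y^+]\ge-c^{-1}\,\mathrm{KL}\big(\tilde\pi(Y^+,\cdot)\,\|\,\pi(Y^+,\cdot)\big).$$
As $W^+$ is a function of $Y^+$ and $0<W^+\lesssim1/\sigma$, it follows that $\mathbb E[W^+B^+]\ge-C\mathcal K_n/\sigma$.

Moreover, $|B^+|\lesssim A+\gamma$ and $|W^+-W_n|\lesssim W_n\gamma(A+\gamma)/\sigma$. Hence
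$$\mathbb E|(W^+-W_n)B^+|\lesssim(\gamma/\sigma)(D_n+\gamma^2/\sigma).$$
By the second identity in Lemma 6(a), for every $\delta>0$ and large $n$,
$$2J_n=\mathbb E[W_nB^+]-(1-\varepsilon)D_n+O(\mathbb E[W_nR])\ge-(1-\varepsilon+\delta)D_n-C_\delta E_n/\sigma.$$
For small $\delta$, this implies (A.5). □

### A.5 The limit

**Lemma 11.** *Under (H1), both conclusions of Theorem 1 hold almost surely on the event that $P(n)$ converges.*

*Proof.* We use the martingale argument of [1]. The martingale $\sum_k\gamma_k(\hat v(k)-v(X(k)))/\tau_k$ is bounded in $L^2$, since
$$\sum_k\frac{\gamma_k^2}{\varepsilon_k\tau_k^2}\lesssim\sum_k\frac{\gamma_k}{\tau_k^2}<\infty.$$
If $P(n)$ converges, then so does $X(n)$, and Kronecker's lemma gives $Y(n)/\tau_n\to v(x^*)$. Since $\log P_{ia}=Y_{ia}-\max_bY_{ib}+O(1)$, we obtain (3.1). Thus $\lim_nP_i(n)$ is supported on best responses to $x^*$, and $x_i^*$ puts mass at most $\lim_n\varepsilon_n$ on other actions. □

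*Proof of Theorem 1.* If $\beta>2/3$, use $|J_n|\lesssim\gamma_n/\sigma_n$. Then (A.5) holds with $E_n=\gamma_n$, because $\gamma_n^2/\sigma_n\asymp n^{1-3\beta+\eta}$ is summable. Proposition 9 and Lemma 11 give the result for every initialization.

If $\beta\le2/3$, then $\lambda<4\beta-2\le\beta$. Apply Propositions 9 and 10 and Lemma 11 to countably many cubes covering the score space. By Fubini's theorem, the conclusions hold whenever $Y(n_0)$ lies outside a fixed null set.

For $n<n_0$, each map $T_\alpha$ is analytic, and its Jacobian determinant tends to $1$ as all the $y_{i\alpha_i}\to\infty$. The determinant therefore vanishes only on a null set, so preimages of null sets are null. There are finitely many histories before stage $n_0$. Hence, for almost every $Y(1)$, none of them leads to the exceptional set. □

## B Learning from every initialization

Throughout this appendix we assume (H1), (H3) and $\lambda<\min\{2\beta-1,1/3\}$. The bound $\lambda<1/3$ costs nothing. In Theorem 4, only the case $\beta\le2/3$ remains to be proved. In Theorem 5, we have $\lambda<\min\{2\beta-1,1-\beta\}\le1/3$.

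Adding a constant to a player's scores does not affect play. We therefore project $Y$, $\hat v$ and $v$ orthogonally onto $\mathcal Y=\{y:\sum_ay_{ia}=0\text{ for all }i\}$, keeping the same notation. The field $v$ has zero divergence on $\mathcal Y$, because $v_i$ does not depend on $y_i$. For $\xi\in\mathcal Y$, put $Q_y(\xi)=\mathbb E_y\langle\hat v,\xi\rangle^2$.

**Lemma 12.** *There is $c>0$ such that $Q_y(\xi)\ge c|\xi|^2$ and $\langle v,\xi\rangle^2\le(1-c)Q_y(\xi)$.*

*Proof.* Since $v$ is bounded, it suffices to show that $\operatorname{Var}_y\langle\hat v,\xi\rangle\gtrsim1$ when $|\xi|=1$. By changing the signs of both $u_i$ and $\xi_i$, we may assume that all $u_i>0$. We have $\langle\hat v,\xi\rangle=\sum_iu_i(\alpha)g_i$, where the variables $g_i=\xi_{i\alpha_i}/x_{i\alpha_i}$ are independent and centered, with $\mathbb E_y|g_i|\lesssim1$. Let $M=\max_{i,a}\xi_{ia}^2/x_{ia}$.

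Suppose that $M$ exceeds a large constant $M_0$ and is attained at $(i,a)$. On $\{\alpha_i=a\}$ we have $|g_i|\ge M$, while $\sum_{j\ne i}|g_j|\le C$ with conditional probability at least $1/2$. The variance is then $\gtrsim x_{ia}(\xi_{ia}/x_{ia})^2=M$.

Suppose instead that $M\le M_0$. Then $\mathbb E_yg_j^2\lesssim1$, and Cantelli's inequality gives $\mathbb P(g_j\ge-\delta)\gtrsim\delta^2$ for $0<\delta\le1$. Since $\xi\in\mathcal Y$ is a unit vector, some coordinate satisfies $\xi_{ia}\ge c$, and then $x_{ia}\ge c^2/M_0$. For small $\delta$, the event $\{\alpha_i=a,\ g_j\ge-\delta\text{ for all }j\ne i\}$ shows that $\langle\hat v,\xi\rangle\ge c'$ with probability at least $c'$. The same holds for $-\xi$, which bounds the variance below. □

We work on blocks $m\le n<2m$, where $m$ is a large power of two. Put $s=m^{2\eta}\gamma_m/\varepsilon_m$. For small $\eta$,
$$|\gamma\hat v|\lesssim m^{-2\eta}s,\qquad s\le\sigma_n,\qquad s^2\le\varepsilon_n. \tag{B.1}$$
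Let $\Xi$ be independent of play, with density proportional to $\exp(-\sqrt{1+|z|^2})$ on $\mathcal Y$. This variable is used only in the analysis. Let $k_s$ be the density of $s\Xi$, and let $\rho_n$ be the density of $Z(n)=Y(n)+s\Xi$. Define
$$I_n=\int\frac{Q_z(\nabla\rho_n(z))}{\rho_n(z)}\,dz\ \gtrsim\int\frac{|\nabla\rho_n|^2}{\rho_n}.$$

**Proposition 13.** *We have $\sum_{m\le n<2m}\gamma_n^2I_n\lesssim\log m+ms^2$.*

*Proof.* Write $\rho=\rho_n$, $I=I_n$ and $\Delta=\rho_{n+1}-\rho_n$, using the same $s$ for both densities. We have $|\nabla^jk_s|\lesssim s^{-j}k_s$ for each $j$, and hence the same bounds for $\rho$. In particular, both functions change by bounded factors over distances $O(s)$, and $|\Delta|\lesssim m^{-2\eta}\rho$. They decay exponentially, which justifies the integrations by parts below.

**Step 1: an interpolation bound.** For $z\in\mathcal Y$, write $\pi_\alpha=\pi(z,\alpha)$ and $\hat v_\alpha=\hat v(z,\alpha)$. Define
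$$\mathcal E(z)^2=\sum_\alpha\pi_\alpha\sup_{0\le t\le1}\big\langle\hat v_\alpha,\nabla\rho(z-t\gamma\hat v_\alpha)-\nabla\rho(z)\big\rangle^2.$$
We claim that
$$\int\mathcal E^2/\rho\lesssim m^{-2\eta}I+1. \tag{B.2}$$
Let $\mathbb B$ be the ball of radius $\ell=m^{-\eta}s$ about $z$. Taylor's formula and the equivalence of norms on polynomials of degree less than $K$ give, for any smooth $\phi$,
$$\ell^2\sup_{\mathbb B}|\nabla\phi|^2\lesssim\frac1{|\mathbb B|}\int_{\mathbb B}\phi^2+\ell^{2K}\sup_{\mathbb B}|\nabla^K\phi|^2.$$
Apply this to $\phi=\langle\hat v_\alpha,\nabla\rho\rangle$, with the vector $\hat v_\alpha$ held fixed. The last term is $\lesssim m^{-2K\eta}(\varepsilon s)^{-2}\rho(z)^2$, which is $\lesssim\rho(z)^2$ for a large fixed $K$. Since $|\gamma\hat v_\alpha|\lesssim m^{-\eta}\ell$,
$$\mathcal E(z)^2\lesssim\frac{m^{-2\eta}}{|\mathbb B|}\int_{\mathbb B}Q_z(\nabla\rho(z'))\,dz'+\rho(z)^2.$$
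For $z'\in\mathbb B$, we have $\pi_\alpha\asymp\pi(z',\alpha)$ and $|\hat v_\alpha-\hat v(z',\alpha)|\lesssim\ell\sum_i1/x_{i\alpha_i}$. By (B.1) and Lemma 12,
$$Q_z(\xi)\lesssim Q_{z'}(\xi)+(\ell^2/\varepsilon)|\xi|^2\lesssim Q_{z'}(\xi).$$
Dividing by $\rho(z)\asymp\rho(z')$ and integrating in $z$ proves (B.2).

**Step 2: the change in the density.** With $Y=Y(n)$, we have $\Delta=-\operatorname{div}\mathcal J$, where
$$\mathcal J(z)=\gamma\int_0^1\mathbb E\sum_\alpha\pi(Y,\alpha)\,\hat v(Y,\alpha)\,k_s\big(z-Y-t\gamma\hat v(Y,\alpha)\big)\,dt.$$
The functions $\pi\hat v$ are uniformly bounded and Lipschitz, and $\gamma\hat v$ has Lipschitz constant $O(\gamma/\varepsilon)=O(s)$. In the formulas for $\mathcal J$ and for its divergence, replace $\pi(Y,\alpha)$ and $\hat v(Y,\alpha)$ by their values at $z$. With $\chi(z)=\mathbb E[\,|\Xi|\mid Z(n)=z]$, this gives
$$\mathcal J=\gamma\sum_\alpha\pi_\alpha\hat v_\alpha\int_0^1\rho(z-t\gamma\hat v_\alpha)\,dt+O(\gamma s\chi\rho),$$
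$$\Delta=-\gamma\sum_\alpha\pi_\alpha\int_0^1\langle\hat v_\alpha,\nabla\rho(z-t\gamma\hat v_\alpha)\rangle\,dt+O(\gamma\chi\rho).$$
Here $\int\chi^2\rho\le\mathbb E|\Xi|^2$. By the definition of $\mathcal E$ and Cauchy–Schwarz,
$$\langle\mathcal J,\nabla\rho\rangle=\gamma\rho\langle v,\nabla\rho\rangle-\tfrac12\gamma^2Q_z(\nabla\rho)+O\big(\gamma^2\mathcal E\sqrt{Q_z(\nabla\rho)}+\gamma s\chi\rho|\nabla\rho|\big), \tag{B.3}$$
$$\Delta=-\gamma\langle v,\nabla\rho\rangle+O(\gamma\mathcal E+\gamma\chi\rho). \tag{B.4}$$

**Step 3: the change in the entropy.** Since $\Delta/\rho\to0$ uniformly and $\int\Delta=0$,
$$\mathrm{Ent}(\rho+\Delta)-\mathrm{Ent}(\rho)=-\int\frac{\langle\mathcal J,\nabla\rho\rangle}\rho-\Big(\frac12+o(1)\Big)\int\frac{\Delta^2}\rho.$$
Zero divergence gives $\int\langle v,\nabla\rho\rangle=0$. By (B.2) and (B.3), the first term is therefore at least $(\frac12-\delta)\gamma^2I-C_\delta s^2$, for every $\delta>0$ and large $m$. By (B.2), (B.4) and Lemma 12,
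$$\int\Delta^2/\rho\le(1-c/2)\gamma^2I+C\gamma^2.$$
The entropy thus increases by at least $c'\gamma^2I-Cs^2$.

Throughout the block, the entropy is at least that of $s\Xi$, which is at least $-C\log m$. It is at most $C\log m$, because $\mathbb E|Z(n)|^2\lesssim m^2$. Summing over the block proves the proposition. □

*Proof of Theorem 4.* Hypothesis (H2) holds, so it suffices to verify (A.5). From the definition of $S$,
$$\mathbb E_yS=\sum_{i<j}\sum_{a,b}u_{ia,jb}(y)\,\partial_{ia}\partial_{jb}F(y),\qquad u_{ia,jb}(y)=\mathbb E_y[u_iu_j\mid\alpha_i=a,\alpha_j=b].$$
The coefficients $u_{ia,jb}$ are uniformly bounded and Lipschitz. Fix one term, and write
$$W(y)=w_n(F(y)),\qquad U=W\,u_{ia,jb}\,\partial_{ia}\partial_{jb}F,\qquad D'=D_n+s^2/\sigma.$$

We first replace $Y=Y(n)$ by $Z=Z(n)$. By (A.2) and $s\le\sigma$, on the segment from $Y$ to $Z$ we have
$$W\lesssim(1+|\Xi|)^2W_n,\qquad|\nabla F|\lesssim(1+|\Xi|)\big(\sqrt{V(Y)}+s\big).$$
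The local Lipschitz constant of $U$ is $\lesssim W(1+|\nabla F|/\sigma)$. Consequently,
$$\mathbb E|U(Z)-U(Y)|\lesssim\mathbb E\big[W_n(\sqrt{V(Y)}+s)\big]\lesssim\sqrt{D'/\sigma},\qquad\mathbb E\big[(W|\nabla F|^2)(Z)\big]\lesssim D'.$$

Next let $\phi=W\,u_{ia,jb}\,\partial_{ia}F$. Almost everywhere,
$$U=\partial_{jb}\phi+O\big(W|\nabla F|+W|\nabla F|^2/\sigma\big).$$
Integration by parts and Cauchy–Schwarz give
$$|\mathbb E\,\partial_{jb}\phi(Z)|\lesssim\sqrt{I_n\,\mathbb E\phi(Z)^2}\lesssim\sqrt{I_nD'/\sigma}.$$
Adding these estimates, for every $\delta>0$ and large $n$,
$$|J_n|\le C\gamma\sqrt{(1+I_n)D'/\sigma}+C\gamma D'/\sigma\le\delta D_n+C_\delta(\gamma^2I_n+s^2)/\sigma.$$
Take $E_n=\gamma_n^2I_n+s^2$. By Proposition 13, the block starting at $m$ contributes
$$\lesssim m^{1-2\beta+\eta}\big(\log m+m^{1-2\beta+2\lambda+4\eta}\big)$$
to $\sum_n\gamma_nE_n/\sigma_n$. This is summable over powers of two, because $\lambda<2\beta-1$ and $\eta$ is small. Proposition 9 and Lemma 11 complete the proof. □

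*Proof of Theorem 5.* Put $\nu=\max\{\beta-1/2,\lambda\}$. By Propositions 9 and 13, the averages of $\mathbb E\sqrt{V_n(Y(n))}$ and of $I_n$ over a block are $O(m^{\beta-1})$ and $O(m^{2\nu+4\eta})$ respectively. In each block, choose a stage $n$ at which both quantities are at most three times their averages. Since $s\le\sigma_n$, at that stage
$$\mathbb E|\nabla F(Z(n))|\lesssim m^{\beta-1},\qquad\int|\nabla\rho_n|\lesssim\sqrt{I_n}\lesssim m^{\nu+2\eta}.$$

For a nonempty set $L$ of actions belonging to distinct players, let $F_L=\big(\prod_{(i,a)\in L}\partial_{ia}\big)F$. Put
$$\delta_k=m^{\beta-1+\eta+(k-1)(\nu+3\eta)}.$$
We show by induction on $k=|L|$ that $\mathbb P(|F_L(Z(n))|>\delta_k)\to0$ as $m\to\infty$. For $k=1$, this is Markov's inequality.

For the induction step, let $b$ be an action of a player $j$ who does not appear in $L$. The function $F_L$ is affine in $p_j$, and $p_j$ moves monotonically along a segment as $y_{jb}$ increases. Hence $F_L$ is monotone on every line in this direction. The set
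$$\{|F_L|\le\delta_k,\ |\partial_{jb}F_L|>\delta_{k+1}\}$$
therefore meets each such line in measure $O(\delta_k/\delta_{k+1})$. On each line, $\sup\rho_n$ is at most the integral of $|\nabla\rho_n|$. By Fubini's theorem, the probability that $Z(n)$ lies in this set is
$$\lesssim\frac{\delta_k}{\delta_{k+1}}\int|\nabla\rho_n|\lesssim m^{-\eta}.$$
This completes the induction.

By (4.1), $\delta_N\to0$ for small $\eta$. Since $s\to0$ and the $F_L$ are uniformly Lipschitz, each $F_L(Y(n))$ tends to zero in probability along the chosen stages. On the other hand, $\varepsilon_n\to0$, so by Theorem 4 it converges almost surely to
$$\Big(\prod_{(i,a)\in L}x_{ia}^*\Big)\ \mathrm D^{|L|}f(x^*)\big[(e_a-x_i^*)_{(i,a)\in L}\big].$$
These derivatives of $f$ therefore vanish whenever all the actions in $L$ lie in the support of $x^*$. For $\alpha\in\prod_i\operatorname{supp}(x_i^*)$, multilinearity expresses $f(\alpha)-f(x^*)$ as a sum of such derivatives. Hence $f(\alpha)=f(x^*)$.

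If every unilateral change of action changes the deviator's payoff, it also changes $f$. The support is then a single profile. This profile is a Nash equilibrium at which no deviation gives a tie, so it is strict. □
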